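# A Short Convergence Proof for Non-Convex Blind Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind calibration recovers a signal together with the unknown gains of the sensors that measure it. For sub-Gaussian sensing, Cambareri and Jacques showed that projected gradient descent solves this bilinear problem exactly. Their analysis combines uniform bounds on weighted covariance matrices with curvature and Lipschitz estimates for the gradient. We prove their theorem without any of these. Scalar concentration shows that one fixed linear map is nearly an isometry, and the optimality condition of the projection then shows that every iteration contracts the error. The proof needs fewer hypotheses and gives more: the constant that limits the step size, at least $32m$ for $m$ sensors in the original statement, is replaced by $1$. An optional further argument lowers the sample complexity to order $n+m\log m$ for a signal of dimension $n$.

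**Index Terms.** Blind calibration, non-convex optimisation, projected gradient descent, sample complexity, bilinear inverse problems.

## I. Introduction

A sensor array with unknown gains can be calibrated without reference signals if it observes the same source through several independent random modulations. With $m$ sensors and $p$ such *snapshots*, the data are

$$
y_{i,l}=d_i\,a_{i,l}^\top x,\qquad i\in[m],\ l\in[p], \tag{1}
$$

where the signal $x\in\mathbb R^n\setminus\{0\}$ and the gains $d\in\mathbb R^m_+$ are unknown. The known vectors $a_{i,l}$ are i.i.d., centred, isotropic ($\mathbb E\,a_{i,l}a_{i,l}^\top=I_n$) and sub-Gaussian, *i.e.*,

$$
(\mathbb E|a_{i,l}^\top u|^j)^{1/j}\le K\sqrt j\,\|u\|_2\qquad\text{for all }u\in\mathbb R^n,\ j\ge1 .
$$

This includes vectors with i.i.d. centred, unit-variance sub-Gaussian entries.

Cambareri and Jacques [1, Theorem 1] established the linear convergence of projected gradient descent for (1), following the plan of Wirtinger flow [3]. They bound weighted covariance matrices uniformly over the weights, with a second version for zero-sum weights. From these bounds they derive a curvature estimate and a Lipschitz estimate on a neighbourhood of the solution. The proofs in [1] are sketches. The journal version [2] gives complete, revised proofs along the same plan, using the matrix Bernstein inequality. It needs $mp\gtrsim(n+m)\log^2(m(p+n))$ measurements and also treats noise and subspace priors. We know of no other analysis of this algorithm.

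Related guarantees concern other algorithms. Ling and Strohmer [4] invert the gains and solve (1) by linear least squares. Up to column scaling and a normalisation row, the matrix whose conditioning they study is the map $T$ used below. A similar matrix underlies the spectral method of [5]. Near-isometries also drive the analyses of regularised descent [6] and of variable elimination [7] for Gaussian blind deconvolution.

Our simplification is to never bound the norm of the gradient. We only pair the gradient with the error of the *next* iterate, whose gain entries are small because they have just been projected. Every nonlinear term can then be bounded entry by entry, and randomness is needed only for the linearisation of (1) at the solution. Testing a projected step against the next error, or against feasible directions, is a familiar device in linear inverse problems [8], [9]. Comparing a nonlinear model with a linear one is also familiar [10], [11]. What we add is the observation that, under an $\ell_\infty$ constraint on the gains, these two devices replace the whole regularity analysis.

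Section II recalls the algorithm and the statement to be proved, and Section III contains the complete proof. Section IV, which that proof does not use, improves the sample complexity.

## II. The Non-Convex Approach to Blind Calibration

### A. Problem Statement

The data are unchanged under $(x,d)\mapsto(x/\alpha,\alpha d)$. We therefore normalise $\sum_i d_i=m$, so that our $(x,d)$ is the pair denoted $(x^\star,d^\star)$ in [1]. As there, we assume that for a known $\rho\in[0,1)$

$$
d\in\mathcal C_\rho:=\{\gamma\in\mathbb R^m:\ \mathbf 1^\top\gamma=m,\ \|\gamma-\mathbf 1\|_\infty\le\rho\}.
$$

The objective and the measure of error are

$$
f(\xi,\gamma):=\frac1{2mp}\sum_{i,l}(\gamma_i\,a_{i,l}^\top\xi-y_{i,l})^2,\qquad
\Delta(\xi,\gamma):=\|\xi-x\|_2^2+\frac{\|x\|_2^2}{m}\|\gamma-d\|_2^2 .
$$

We let $\mathcal D_{\kappa,\rho}$ be the set of points of $\mathbb R^n\times\mathcal C_\rho$ at which $\Delta\le\kappa^2\|x\|_2^2$. The constants $C,c>0$ depend only on $K$ and may vary between occurrences, and $A\gtrsim A'$ means $A\ge CA'$ for a large enough $C$.

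### B. Solution by Projected Gradient Descent

The algorithm of [1] with fixed steps starts from

$$
\xi_0:=\frac1{mp}\sum_{i,l}y_{i,l}\,a_{i,l},\qquad\gamma_0:=\mathbf 1,
$$

and generates $(\xi_k,\gamma_k)$ by repeating the update

$$
\xi_+:=\xi-\mu\nabla_\xi f(\xi,\gamma),\qquad
\gamma_+:=P_{\mathcal C_\rho}\Big(\gamma-\mu\frac{m}{\|x\|_2^2}\nabla^\perp_\gamma f(\xi,\gamma)\Big). \tag{2}
$$

Here $P_{\mathcal C_\rho}$ is the Euclidean projection on $\mathcal C_\rho$, and $\nabla_\gamma^\perp f$ is the orthogonal projection of $\nabla_\gamma f$ on $\mathbf 1^\perp$.

Given $\delta\in(0,1)$ with $\rho<(1-2\delta)/9$, put

$$
\begin{gathered}
\eta:=2(1-9\rho-2\delta),\qquad \kappa:=\sqrt{\delta^2+\rho^2},\\
L:=4\sqrt2\,[1+\rho+(1+\kappa)\|x\|_2],\qquad \tau:=\min\{1,\|x\|_2^2/m\}.
\end{gathered}
$$

Theorem 1 of [1] assumes $t>1$ and

$$
n\gtrsim t\log mp,\qquad p\gtrsim\delta^{-2}\log m,\qquad \sqrt m\,p\gtrsim\delta^{-2}(n+m)\log\tfrac n\delta. \tag{3}
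$$

It asserts that, with probability exceeding

$$
1-C\big[me^{-c\delta^2p}+e^{-c\delta^2\sqrt mp}+e^{-c\delta^2mp}+(mp)^{-t}\big], \tag{4}
$$

the iterates with $0<\mu<\tau\eta/L^2$ remain in $\mathcal D_{\kappa,\rho}$ and satisfy

$$
\Delta(\xi_k,\gamma_k)\le\Big(1-\eta\mu+\frac{L^2}{\tau}\mu^2\Big)^k\kappa^2\|x\|_2^2\ \xrightarrow[k\to\infty]{}\ 0 . \tag{5}
$$

## III. Convergence and Recovery Guarantees

The proof has two steps: *(i)* with high probability the linearised model is nearly an isometry and $\xi_0$ is close to $x$; *(ii)* the near-isometry alone makes (2) contract the error.

Errors $z=(h,g)=(\xi-x,\gamma-d)$ belong to $\mathcal H:=\mathbb R^n\times\mathbf 1^\perp$. We equip $\mathcal H$ and the space $\mathbb R^{m\times p}$ of data arrays with the inner products

$$
\langle (h,g),(h',g')\rangle:=h^\top h'+\frac{\|x\|_2^2}{m}g^\top g',\qquad
\langle r,s\rangle:=\frac1{mp}\sum_{i,l}r_{i,l}s_{i,l}.
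$$

Unsubscripted norms, operator norms and adjoints refer to these products, and to the Euclidean one on $\mathbb R^n$. In particular $\Delta=\|z\|^2$. The linearisation of (1) at $(x,d)$ is the map $T:\mathcal H\to\mathbb R^{m\times p}$ given by

$$
(Tz)_{i,l}:=a_{i,l}^\top v_i,\qquad v_i=v_i(z):=h+g_ix .
$$

Since $\sum_ig_i=0$,

$$
\frac1m\sum_i\|v_i\|_2^2=\|z\|^2. \tag{6}
$$

We use two textbook facts.

*Bernstein's inequality* [12, Proposition 5.16]. Let $X_1,\dots,X_N$ be independent and centred, with $(\mathbb E|X_\nu|^j)^{1/j}\le Mj$ for all $j\ge1$. There is an absolute constant $c_0>0$ such that, for all $w\in\mathbb R^N\setminus\{0\}$ and $\varepsilon>0$,

$$
\mathbb P\Big[\Big|\sum_\nu w_\nu X_\nu\Big|>\varepsilon\Big]\le2\exp\Big(-c_0\min\Big\{\frac{\varepsilon^2}{M^2\|w\|_2^2},\frac{\varepsilon}{M\|w\|_\infty}\Big\}\Big).
$$

*Nets* [12, Lemma 5.2]. The unit sphere of an $N$-dimensional Euclidean space has a $\frac14$-net of at most $9^N$ points. Hence there is a fixed set $\mathcal N$ of at most $9^{2n+m}$ pairs of unit vectors $(u,z)\in\mathbb R^n\times\mathcal H$ such that every linear $B:\mathcal H\to\mathbb R^n$ satisfies

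$$
\|B\|\le2\max_{(u,z)\in\mathcal N}u^\top Bz . \tag{7}
$$

Indeed, moving a pair that attains $\|B\|$ to the nearest net points loses at most $\|B\|/2$.

**Lemma 1 (Near-Isometry and Initialisation).** *Let $\delta\in(0,1)$ and $\sqrt m\,p\gtrsim\delta^{-2}(n+m)$. With probability at least*

$$
1-2me^{-c\delta^2p}-2e^{-c\delta^2\sqrt mp} \tag{8}
$$

*we have $\|T^*T-I\|\le\delta$ and $\|\xi_0-x\|_2\le\delta\|x\|_2$.*

*Proof.* Define

$$
E_i:=\frac1p\sum_la_{i,l}a_{i,l}^\top-I_n,\qquad Bz:=\frac1m\sum_iE_iv_i,\qquad D:=\max_i\frac{|x^\top E_ix|}{\|x\|_2^2}.
$$

By (6),

$$
\|Tz\|^2-\|z\|^2=\frac1m\sum_iv_i^\top E_iv_i=h^\top B(h,2g)+\frac1m\sum_ig_i^2\,x^\top E_ix,
$$

and so, $T^*T-I$ being self-adjoint,

$$
\|T^*T-I\|\le2\|B\|+D. \tag{9}
$$

Also $\xi_0-x=\frac1m\sum_id_iE_ix=B(x,d-\mathbf 1)$, where $\|(x,d-\mathbf 1)\|\le\sqrt2\|x\|_2$. Both claims thus follow if $D\le\delta/3$ and $\|B\|\le\delta/3$.

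For unit $u,v\in\mathbb R^n$, the variable $(a_{i,l}^\top u)(a_{i,l}^\top v)-u^\top v$ is centred, and its $L^j$ norm is at most $4K^2j$ by Cauchy–Schwarz. Fix a unit $u$ and vectors $w_1,\dots,w_m\in\mathbb R^n$ with $\sigma^2:=\sum_i\|w_i\|_2^2>0$. Then $\sum_iu^\top E_iw_i$ is a sum of independent variables of this kind, with weights $\|w_i\|_2/p$, each repeated $p$ times. The weights have $\ell_2$ norm $\sigma/\sqrt p$ and $\ell_\infty$ norm at most $\sigma/p$, so Bernstein's inequality gives

$$
\mathbb P\Big[\Big|\sum_iu^\top E_iw_i\Big|>\theta\sigma\Big]\le2e^{-cp\min\{\theta^2,\theta\}},\qquad\theta>0. \tag{10}
$$

First take $u=w_i=x/\|x\|_2$ for a single $i$, the other vectors zero, and $\theta=\delta/3$. A union bound over $i$ gives $\mathbb P[D>\delta/3]\le2me^{-c\delta^2p}$.

Next take $(u,z)\in\mathcal N$ and $w_i=v_i(z)$, so that $\sigma=\sqrt m$ by (6), and let $\theta=\delta\sqrt m/6$. Since $\min\{\theta^2,\theta\}\ge\delta^2\sqrt m/36$, we get $\mathbb P[u^\top Bz>\delta/6]\le2e^{-c\delta^2\sqrt mp}$. By (7),

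$$
\mathbb P[\|B\|>\delta/3]\le2\cdot9^{2n+m}e^{-c\delta^2\sqrt mp}.
$$

The hypothesis absorbs the factor $9^{2n+m}$ at the cost of halving $c$. ∎

The second step is deterministic and holds on the whole feasible set.

**Proposition 1 (One-Step Contraction).** *Suppose that $\|T^*T-I\|\le\delta$ and $\rho<(1-2\delta)/9$. For every $(\xi,\gamma)\in\mathbb R^n\times\mathcal C_\rho$ and $\mu\in(0,1]$, the update (2) satisfies*

$$
\Delta(\xi_+,\gamma_+)\le(1-\eta\mu+\mu^2)\,\Delta(\xi,\gamma).
$$

*Proof.* Let $z=(h,g)$ and $z_+=(h_+,g_+)$ be the errors before and after the update. As $\mathcal C_\rho$ is convex and contains $d$, the optimality condition of the projection gives

$$
\|g_+\|_2^2\le\Big(g-\mu\frac m{\|x\|_2^2}\nabla_\gamma^\perp f\Big)^{\!\top}g_+ .
$$

We may replace $\nabla_\gamma^\perp f$ by $\nabla_\gamma f$ because $g_+\in\mathbf 1^\perp$. Multiply by $\|x\|_2^2/m$ and add the identity $\|h_+\|_2^2=(h-\mu\nabla_\xi f)^\top h_+$. Writing out the derivative of $f$ in the direction $z_+$, we obtain

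$$
\|z_+\|^2\le\langle z,z_+\rangle-\mu\langle r,s\rangle, \tag{11}
$$

where

$$
\begin{aligned}
r_{i,l}&:=\gamma_i\,a_{i,l}^\top\xi-y_{i,l}&&=(Tz)_{i,l}+(\gamma_i-1)\,a_{i,l}^\top h,\\
s_{i,l}&:=\gamma_i\,a_{i,l}^\top h_++g_{+,i}\,a_{i,l}^\top\xi&&=(Tz_+)_{i,l}+(\gamma_i-1)\,a_{i,l}^\top h_++g_{+,i}\,a_{i,l}^\top h .
\end{aligned}
$$

Since $\gamma,\gamma_+,d\in\mathcal C_\rho$, we have $|\gamma_i-1|\le\rho$ and $|g_{+,i}|\le2\rho$. The arrays $(a_{i,l}^\top h)$ and $(a_{i,l}^\top h_+)$ are $T(h,0)$ and $T(h_+,0)$. Therefore

$$
\|r-Tz\|\le\rho\|T\|\,\|z\|,\qquad\|s-Tz_+\|\le\rho\|T\|\,(\|z_+\|+2\|z\|).
$$

The hypotheses force $\rho<\frac19$ and $\|T\|^2\le1+\delta<\frac32$, so

$$
\begin{aligned}
|\langle r,s\rangle-\langle Tz,Tz_+\rangle|
&\le\|r-Tz\|\,\|Tz_+\|+\|r\|\,\|s-Tz_+\|\\
&\le\rho\|T\|^2\big[(2+\rho)\|z\|\|z_+\|+2(1+\rho)\|z\|^2\big]\\
&\le4\rho\,\big(\|z\|\|z_+\|+\|z\|^2\big).
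\end{aligned}
$$

Insert this in (11) and use $\|I-\mu T^*T\|\le1-\mu+\mu\delta$. With $q:=1-\mu(1-\delta-4\rho)$,

$$
\|z_+\|^2\le q\|z\|\|z_+\|+4\mu\rho\|z\|^2\le\tfrac12\|z_+\|^2+\big(\tfrac12q^2+4\mu\rho\big)\|z\|^2 .
$$

Thus $\|z_+\|^2\le(q^2+8\mu\rho)\|z\|^2$, and

$$
q^2+8\mu\rho=1-2(1-\delta-8\rho)\mu+(1-\delta-4\rho)^2\mu^2\le1-\eta\mu+\mu^2. \qquad∎
$$

**Theorem 1 (Convergence to the Exact Solution).** *Let $\delta\in(0,1)$, $\rho<(1-2\delta)/9$ and $\sqrt m\,p\gtrsim\delta^{-2}(n+m)$. With probability at least (8), for all $\mu\in(0,1]$ and $k\ge0$,*

$$
\Delta(\xi_k,\gamma_k)\le(1-\eta\mu+\mu^2)^k\,(\delta^2+\rho^2)\|x\|_2^2 . \tag{12}
$$

*In particular, Theorem 1 of [1], as stated in (3)–(5), holds.*

*Proof.* On the event of Lemma 1 we have $\Delta(\xi_0,\gamma_0)\le(\delta^2+\rho^2)\|x\|_2^2$, because $\|\mathbf 1-d\|_2^2\le m\rho^2$. Every $\gamma_k$ lies in $\mathcal C_\rho$, so Proposition 1 applies at each iteration and gives (12).

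For the last claim, $\delta<\frac12$ gives $\log(n/\delta)>\log2$, so (3) implies our hypothesis. The probability (8) exceeds (4) with $C=2$. Finally, $L^2/\tau\ge32$ and $0<\eta<2$, so each $\mu\in(0,\tau\eta/L^2)$ is below $1$ and satisfies

$$
0\le1-\eta\mu+\mu^2\le1-\eta\mu+\frac{L^2}\tau\mu^2<1 .
$$

Hence (12) implies both (5) and $(\xi_k,\gamma_k)\in\mathcal D_{\kappa,\rho}$. ∎

The rate (12) is free of the dimensions: $\mu=\eta/2$ gives the factor $1-\eta^2/4$. In (5) we have $L^2/\tau\ge32m$, so no step gives a factor below $1-\eta^2/(128m)$. The guaranteed number of iterations therefore improves by a factor of order $m$. This gain relies on the projection $P_{\mathcal C_\rho}$, through the bound $|g_{+,i}|\le2\rho$.

The condition $n\gtrsim t\log mp$ was never used, and $p\gtrsim\delta^{-2}\log m$ serves only to make (8) informative. By Proposition 1, the same steps and rate apply from any feasible starting point.

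## IV. Reducing the Sample Complexity

The hypothesis of Lemma 1 involves $\sqrt m\,p$ rather than $mp$ because of the linear regime in (10). This suffices for the theorem of [1]. To reach and improve the sample complexity of [2], only the bound on $\|B\|$ has to change. We subtract a quadratic term in the exponent, as is customary for self-normalised sums [13].

**Proposition 2 (Linear Sample Complexity).** *If $mp\gtrsim\delta^{-2}(n+m)$, the conclusions of Lemma 1 hold with probability at least $1-2me^{-c\delta^2p}-e^{-c\delta^2mp}$. For $\rho<(1-2\delta)/9$, so does (12).*

*Proof.* By the equivalence of sub-Gaussian properties [12, Lemma 5.5], there is $b>0$, depending only on $K$, such that $\mathbb E\exp((a_{i,l}^\top u)^2/(2b))\le e$ for all unit $u$.

For real $U$ and $V$, let $\phi(V):=e^{UV-bV^2}$ and $\omega:=(U-2bV)^2/(4b)$. Then

$$
\phi''(V)=2b\,(2\omega-1)e^{-\omega}\,e^{U^2/(4b)}\le2b\,e^{U^2/(4b)},
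$$

so Taylor's formula gives

$$
e^{UV-bV^2}\le1+UV+bV^2e^{U^2/(4b)} .
$$

Fix $(u,z)\in\mathcal N$ and $\lambda>0$, and substitute $U=a_{i,l}^\top u$ and $V=\lambda a_{i,l}^\top v_i$. By Cauchy–Schwarz, the last term has mean at most $C_0\lambda^2\|v_i\|_2^2$, where $C_0:=4\sqrt e\,bK^2$. Hence

$$
\mathbb E\,e^{UV-bV^2}\le\exp\big(\lambda u^\top v_i+C_0\lambda^2\|v_i\|_2^2\big).
$$

Multiplying over $(i,l)$ and using independence and (6), we find

$$
\mathbb E\exp\big(mp\,[\lambda u^\top Bz-b\lambda^2\|Tz\|^2]\big)\le e^{C_0\lambda^2mp}.
$$

By Markov's inequality, $u^\top Bz\le\lambda(b\|T\|^2+C_0+1)$ for all $(u,z)\in\mathcal N$, outside an event of probability at most $9^{2n+m}e^{-\lambda^2mp}$.

As in Lemma 1, $D\le\delta/3$ outside an event of probability at most $2me^{-c\delta^2p}$, and then $\|T\|^2\le2+2\|B\|$ by (9). Choose $\lambda:=\delta/(12(2b+C_0+1))$. Outside both events, (7) gives

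$$
\|B\|\le4b\lambda\|B\|+2\lambda(2b+C_0+1)\le\tfrac12\|B\|+\tfrac\delta6 .
$$

So $\|B\|\le\delta/3$, as the proof of Lemma 1 requires. The hypothesis again absorbs $9^{2n+m}$, and Proposition 1 yields (12) as before. ∎

Thus $mp\gtrsim\delta^{-2}(n+m\log 2m)$ measurements suffice for convergence with probability at least $1-3e^{-c\delta^2p}$.

## V. Conclusion

The convergence theorem of Cambareri and Jacques follows from the near-isometry of the linearised sensing model and the optimality condition of the projection. The only probabilistic tools it needs are the scalar Bernstein inequality and a net of the sphere. The same argument allows steps of constant size and gives a dimension-free rate. Like the original theorem, it concerns fixed steps and noiseless data. We have not treated line searches, nor the noise and subspace models of [2].
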